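# A recentered smoothing approach for composite conditional gradient: Õ(1/√ε) linear minimizations for nonsmooth loss with nuclear-norm penalty

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the minimization of a nonsmooth, $G$-Lipschitz convex risk plus $\lambda$ times the nuclear norm, when some solution has nuclear norm at most $D$. The smoothed conditional gradient algorithm of Pierucci, Harchaoui and Malick reaches accuracy $\epsilon$ with $O(G^2D^2/\epsilon^2)$ linear minimizations, and later dimension-free guarantees are of the same order. With $\kappa=G^2/\lambda^2$, this bound reads $\kappa(\lambda D/\epsilon)^2$.

We reduce it to $\kappa(\lambda D/\epsilon)^{1/2}$, up to logarithmic factors. No strong convexity, growth condition, strict complementarity or warm start is assumed. Among span methods, the new bound is optimal in all parameters up to these logarithms. The key step is a dimension-free linear rate for conditional gradient with subspace correction on smooth Lipschitz risks.

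**Key-words:** conditional gradient, smoothing, nuclear norm, oracle complexity

## 1 Introduction

Conditional gradient algorithms access a regularization penalty through a linear minimization oracle (LMO). For the nuclear norm, this oracle computes one leading pair of singular vectors, whereas a proximal step may need a full singular value decomposition. Each call contributes one rank-one term, so the number of calls controls both the spectral work and the size of the output.

For a smooth risk, the composite conditional gradient algorithm needs $O(1/\epsilon)$ calls [HJN15]. Pierucci, Harchaoui and Malick [PHM14] combined it with Nesterov's smoothing [Nes05] to handle nonsmooth losses. Their main result, Proposition 5.1, shows that the resulting algorithm, SCCG, needs $O(1/\epsilon^2)$ calls. The same order is attained by dual subgradient methods [CJN14], decreasing smoothing parameters [YFLC18], augmented Lagrangians [YFC19], semi-proximal mirror-prox [HH15] and Moreau envelopes [TJNO20]. It is optimal over general convex sets [Lan13].

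The faster guarantees we know of need more. Cutting-plane methods use $O(\log(1/\epsilon))$ calls, with a factor polynomial in the dimension [CJN14, HWP26]. The low-rank extragradient method uses $O(1/\epsilon)$ partial decompositions, under strict complementarity and from a warm start [GK21]. For smooth matrix problems, linear rates rest on strong convexity, growth or complementarity conditions [AHHL17, DFXY20, Gar26].

We show that for the nuclear-norm penalty, which is the case that motivates [PHM14], $\tilde O(1/\sqrt\epsilon)$ calls suffice for every Lipschitz convex risk, in every dimension. This can be achieved with $\tilde O(1/\epsilon)$ gradient evaluations in total, corrective steps included. We prove a matching lower bound on the calls of span methods. We also check that the exponent 2 cannot be lowered for arbitrary atoms, so any improvement has to use their structure.

Our algorithm changes SCCG in two ways, and both devices are known.

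- The corrective step runs over the row and column spaces found so far, as in [SSGS11, HO14]. See [KMMM18] for a related method in eigenvalue optimization.
- The smoothing parameter stays large and the smoothing center moves. This is Güler's accelerated proximal point method [Gül92] applied to the dual. Dual acceleration with an LMO was recently used on strongly convex sets in [Pok26].

The main new ingredient is the analysis of the first device, Theorem 2.1.

## 2 Smooth optimization with nuclear-norm regularization

This section treats smooth risks. It provides the inner solver for Section 5.

**Notation and certificates.** We write $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the nuclear, Frobenius and operator norms on $\mathbb R^{d\times k}$. Fix $\lambda,D>0$ and a differentiable convex function $f$, and consider

$$\min_{W\in K}\ F(W):=\lambda\|W\|_*+f(W),\qquad K:=\{W:\|W\|_*\le D\}.$$

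For a compact convex set $C\subset K$ and $W\in C$, define

$$\operatorname{gap}_C(W):=\max_{W'\in C}\ \langle\nabla f(W),W-W'\rangle+\lambda\|W\|_*-\lambda\|W'\|_* .$$

By convexity, $\operatorname{gap}_C(W)\ge F(W)-\min_CF$.

Let $U\subset\mathbb R^d$ and $V\subset\mathbb R^k$ be subspaces with orthogonal projectors $P$ and $Q$, and set $K(U,V):=\{W\in K:W=PWQ\}$. With $Y=-\nabla f(W)$, duality between the nuclear and operator norms gives

$$\operatorname{gap}_{K(U,V)}(W)=\lambda\|W\|_*-\langle Y,W\rangle+D\big(\|PYQ\|_{\rm op}-\lambda\big)_+ .\tag{1}$$

The LMO returns a leading singular triple $(\sigma,u,v)$ of $Y$, so one call evaluates $\operatorname{gap}_K(W)$. As in [PHM14], we take the oracle to be exact.

**Conditional gradient with subspace correction.** In orthonormal bases of $U_t$ and $V_t$, the corrective step below is a problem on matrices of size at most $t\times t$.

> **Algorithm 1** Composite Conditional Gradient with subspace correction
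>
> **Inputs:** $f,\lambda,D$, tolerances $\eta,\zeta$
>
> Initialize $U_1=\{0\}$, $V_1=\{0\}$. For $t=1,2,\dots$:
>
> 1. With $K_t=K(U_t,V_t)$, find $W_t\in K_t$ such that $\operatorname{gap}_{K_t}(W_t)\le\zeta$.
> 2. Call the LMO on $Y_t=-\nabla f(W_t)$ to get $(\sigma_t,u_t,v_t)$.
> 3. If $\operatorname{gap}_K(W_t)\le\eta$, return $W_t$.
> 4. Set $U_{t+1}=U_t+\mathbb Ru_t$ and $V_{t+1}=V_t+\mathbb Rv_t$.

**Theorem 2.1 (Linear convergence).** *Let $f$ be convex with $L$-Lipschitz gradient for the Frobenius norm. Assume that $\|\nabla f\|_F\le G$ on $K$, where $G\ge\lambda$. Let $\mu\ge\max\{1,LD/\lambda\}$, $0<\eta\le\lambda D$ and $0\le\zeta\le10^{-4}\eta/\mu$. Then Algorithm 1 stops after*

$$O\left(\Big(\frac{G^2}{\lambda^2}+\mu\log^2(2\mu)\Big)\log\frac{2GD}{\eta}\right)$$

*calls to the LMO.*

Here and below, $O(\cdot)$ hides only absolute constants.

The proof is in Appendix A, and its idea is as follows. A gradient has at most $4G^2/\lambda^2$ singular values above $\lambda/2$, and the algorithm continues only while the largest one exceeds $\lambda$. The penalty therefore supplies a spectral separation, which keeps the oracle's answers near a low-dimensional space. On the other hand, a large gap forces each answer to be far from the span of the previous ones. Comparing volumes shows that this cannot last long.

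## 3 Motivating example

The running example of [PHM14] is robust collaborative filtering. Given $N$ observed entries $(X_{ij})_{(i,j)\in\Omega}$, one solves

$$\min_W\ \frac1N\sum_{(i,j)\in\Omega}|W_{ij}-X_{ij}|+\lambda\|W\|_* .\tag{2}$$

The risk $R$ in (2) is piecewise linear and $N^{-1/2}$-Lipschitz. It is nonnegative, so every solution has nuclear norm at most $D=R(0)/\lambda$.

For the accuracy $\epsilon=\delta R(0)$, the guarantee of [PHM14] is of order $1/(N\lambda^2\delta^2)$ calls. Ours is of order $1/(N\lambda^2\sqrt\delta)$, up to logarithms, for any observation pattern and any data.

## 4 Smoothing nonsmooth loss functions around a center

**The nonsmooth problem.** From now on we consider

$$\min_W\ g(W):=\lambda\|W\|_*+R(W),\qquad R(W)=\max_{x\in\mathcal B}\ \langle AW,x\rangle-\varphi(x).\tag{3}$$

Here $\varphi$ is a closed proper convex function whose domain $\mathcal B$ lies in the Euclidean unit ball. The map $A$ is linear, with $\|AW\|_2\le G\|W\|_F$.

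After rescaling, the risks of [PHM14] correspond to $\varphi$ linear on a compact convex set. By conjugation, (3) also covers every $G$-Lipschitz convex function.

**Centered smoothing.** For $\gamma>0$ and any center $z$, let

$$R^\gamma_z(W):=\max_{x\in\mathcal B}\ \langle AW,x\rangle-\varphi(x)-\frac\gamma2\|x-z\|_2^2 ,\tag{4}$$

and let $x_z(W)$ be the unique maximizer. By Theorem C.1, $R_z^\gamma$ is convex, and its gradient $A^*x_z(W)$ is $(G^2/\gamma)$-Lipschitz. This gradient has norm at most $G$. The choice $z=0$ is the Euclidean smoothing of [PHM14].

**Application to the motivating example.** If $\varphi(x)=\langle b,x\rangle$ on $\mathcal B$, then $x_z(W)$ is the projection of $z+(AW-b)/\gamma$ onto $\mathcal B$. For (2), take

$$AW-b=N^{-1/2}(W_{ij}-X_{ij})_{(i,j)\in\Omega},\qquad \mathcal B=[-N^{-1/2},N^{-1/2}]^\Omega .$$

The projection clips each entry, and the gradient of $R_z^\gamma$ is supported on $\Omega$. Moving the center thus leaves the cost of a gradient essentially unchanged.

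## 5 Recentered Smoothed Composite Conditional Gradient

**Assumptions.** We assume that $g$ has a minimizer in $K$, that $\lambda\le G$, and that $0<\epsilon\le\lambda D$. We set $\kappa=G^2/\lambda^2$.

This covers all nontrivial nuclear-norm instances of [PHM14, Proposition 5.1]. For $\gamma=0$, the hypothesis there says that $\lambda r+R(W)\le R(0)$ and $\|W\|_*\le r$ imply $r\le D$. It makes the level set $\{g\le g(0)\}$ bounded, so a minimizer $W^\star$ exists. Taking $r=(R(0)-R(W^\star))/\lambda$ gives $\|W^\star\|_*\le D$ and $g(0)-\min g\le\lambda D$. Hence $0$ is $\epsilon$-optimal when $\epsilon>\lambda D$. It is also optimal when $\lambda>G$.

**The algorithm.** Algorithm 2 has an optional ridge parameter $\omega$. Its only purpose is to make the corrective steps cheap.

> **Algorithm 2** Recentered SCCG
>
> **Inputs:** $\lambda,D,G,\epsilon$ and $\omega\in[0,\epsilon/(2D^2)]$
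>
> Set $\gamma=\lambda D$, $\ J=\lceil2\sqrt{\lambda D/\epsilon}\,\rceil$, $\ \eta=\epsilon/(2J)$, $\ \zeta=10^{-4}\eta/(2\kappa)$.
>
> Initialize $x_0=y_0=0$. For $j=1,\dots,J$:
>
> 1. Set $z_j=\big((j-1)x_{j-1}+2y_{j-1}\big)/(j+1)$.
> 2. Run Algorithm 1 on $f_j=R^\gamma_{z_j}+\frac\omega2\|\cdot\|_F^2$, and call its output $W^j$.
> 3. Set $x_j=x_{z_j}(W^j)$ and $y_j=y_{j-1}+j(x_j-z_j)$.
>
> Return $\overline W=\frac{2}{J(J+1)}\sum_{j=1}^JjW^j$.

**Theorem 5.1.** *Under the above assumptions, the following hold.*

*(i) The output of Algorithm 2 satisfies $g(\overline W)-\min g\le\epsilon$.*

*(ii) The number of calls to the LMO, and hence the rank of $\overline W$, is*

$$O\left(\kappa\,\sqrt{\frac{\lambda D}{\epsilon}}\ \log^2(2\kappa)\,\log\frac{2GD}\epsilon\right).$$

*Every corrective step involves subspaces of dimension $O\big(\kappa\log^2(2\kappa)\log(2GD/\epsilon)\big)$.*

*(iii) For $\omega=\epsilon/(2D^2)$, the whole algorithm can be run with*

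$$O\left(\kappa^{3/2}\,\frac{\lambda D}{\epsilon}\ \log^2(2\kappa)\,\log^2\frac{2GD}\epsilon\right)$$

*gradient evaluations of smoothed risks (4). Apart from the LMO, it computes singular value decompositions only of matrices whose sides obey the dimension bound in (ii).*

*Proof.* (i) Define

$$\mathcal L(W,x)=\lambda\|W\|_*+\frac\omega2\|W\|_F^2+\langle AW,x\rangle-\varphi(x),\qquad q(x)=\min_{W\in K}\mathcal L(W,x).$$

Evaluating $\mathcal L$ at a minimizer of $g$ in $K$ gives $q(x)\le\min g+\epsilon/4$ for all $x\in\mathcal B$.

We have $\nabla f_j(W^j)=A^*x_j+\omega W^j$. The stopping test and the convexity of $\|\cdot\|_F^2$ therefore give $\mathcal L(W^j,x_j)\le q(x_j)+\eta$.

Put $\xi_j=x_j-z_j$. By optimality in (4), $\gamma\xi_j$ is a supergradient of $\mathcal L(W^j,\cdot)$ at $x_j$. Hence, for all $x\in\mathcal B$,

$$\mathcal L(W^j,x)\le q(x_j)+\eta+\gamma\langle\xi_j,x-x_j\rangle.\tag{5}$$

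Let $\alpha_j=j(j+1)/2$, so that $\alpha_j=\alpha_{j-1}+j$ and $\alpha_jz_j=\alpha_{j-1}x_{j-1}+jy_{j-1}$. Add (5) at $x$ with weight $j$ to (5) at $x_{j-1}$ with weight $\alpha_{j-1}$. Terms with the weight $\alpha_0=0$ are omitted. Since $q(x_{j-1})\le\mathcal L(W^j,x_{j-1})$, we get

$$\begin{aligned}
j\mathcal L(W^j,x)+\alpha_{j-1}q(x_{j-1})-\alpha_jq(x_j)
&\le\alpha_j\eta+\gamma\big(j\langle\xi_j,x-y_{j-1}\rangle-\alpha_j\|\xi_j\|_2^2\big)\\
&\le\alpha_j\eta+\frac\gamma2\big(\|x-y_{j-1}\|_2^2-\|x-y_j\|_2^2\big).
\end{aligned}$$

The last step uses $\alpha_j\ge j^2/2$ and $y_j=y_{j-1}+j\xi_j$.

Sum over $j$ and divide by $\alpha_J$. By convexity in $W$ and $\|x\|_2\le1$,

$$g(\overline W)\le\max_{x\in\mathcal B}\mathcal L(\overline W,x)\le q(x_J)+J\eta+\frac{\gamma}{J(J+1)}\le\min g+\frac\epsilon4+\frac\epsilon2+\frac\epsilon4 .$$

(ii) Since $\omega D\le\lambda/2$, we have $\|\nabla f_j\|_F\le2G$ on $K$. The gradient of $f_j$ has Lipschitz constant $L=G^2/(\lambda D)+\omega$, so $LD/\lambda\le2\kappa$.

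Apply Theorem 2.1 with $2G$ in place of $G$ and $\mu=2\kappa$. Each run of Algorithm 1 makes $O(\kappa\log^2(2\kappa)\log(2GD/\eta))$ calls, and this also bounds the dimension of its subspaces. The claim follows from $J\le3\sqrt{\lambda D/\epsilon}$ and $GD/\eta\le6(GD/\epsilon)^{3/2}$.

(iii) Consider one corrective step, with $F=\lambda\|\cdot\|_*+f_j$. From $W\in K_t$, move a fraction $\theta\in[0,1]$ of the way toward a maximizer in the definition of the gap. Smoothness gives

$$F(W)-\min_{K_t}F\ge\theta\operatorname{gap}_{K_t}(W)-2\theta^2LD^2 .$$

Take $\theta=\zeta/(4LD^2)\le1$. Then an objective error of at most $\zeta^2/(8LD^2)$ implies $\operatorname{gap}_{K_t}(W)\le\zeta$.

Write the problem in orthonormal bases of $U_t$ and $V_t$, and run the method of Theorem C.3 from $0$. Each iteration takes one gradient and one decomposition of a $\dim U_t\times\dim V_t$ matrix. After $i$ iterations the error is at most $2GD(1-\sqrt{\omega/L})^i$.

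We have $L/\omega\le3\kappa\lambda D/\epsilon$. Moreover, $16GLD^3/\zeta^2$ is bounded by a fixed polynomial in $GD/\epsilon$, because $\kappa\le(GD/\epsilon)^2$. Thus $O(\sqrt{\kappa\lambda D/\epsilon}\,\log(2GD/\epsilon))$ iterations suffice for each corrective step. Multiplying by the bound in (ii) completes the proof. □

**Comparison.** Once the norm of $A$ is made explicit, the bound of [PHM14] is of order $G^2D^2/\epsilon^2=\kappa(\lambda D/\epsilon)^2$. Theorem 5.1 divides it by $(\lambda D/\epsilon)^{3/2}$, up to logarithms.

Part (iii) shows that the corrective steps do not hide a cost of order $1/\epsilon^2$. Its exponent in $\epsilon$ matches the number of outer iterations in [HH15], although its dependence on $\kappa$ is worse.

**Other atomic norms.** Suppose that the unit ball of an atomic norm is the image of the nuclear unit ball under a linear map $M$. Then $\|W\|_{\mathcal A}=\min\{\|Z\|_*:MZ=W\}$. Theorem 5.1 applies to $\lambda\|Z\|_*+R(MZ)$ with $G\|M\|$ in place of $G$, and $M\overline Z$ is $\epsilon$-optimal for the original problem. Extracting the diagonal, or diagonal blocks, gives the $\ell_1$ and group $\ell_1/\ell_2$ norms with $\|M\|=1$.

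For arbitrary atoms of Euclidean norm at most one, the proof of (i) is unchanged. Ordinary conditional gradient on $\{(W,r):\|W\|_{\mathcal A}\le r\le D\}$ reaches gap $\eta$ in $O(LD^2/\eta)$ calls [Jag13, Theorem 2]. With this inner solver, Algorithm 2 recovers the bound $O(G^2D^2/\epsilon^2)$.

## 6 Lower bounds

Both statements of this section are proved in Appendix B.

### 6.1 Nuclear norm

Consider risks $R(W)=\|AW-b\|_2$. Let $(u_s,v_s)_{s<t}$ be all the pairs returned before call $t$, and let $\mathcal S_t=\operatorname{span}\{u_sv_{s'}^T:s,s'<t\}$. We call an algorithm a *span method* if it meets two conditions.

- Its $t$-th query has the form $A^*x+\sum_{s<t}\theta_su_sv_s^T$, with $x\in\mathbb Rb+A(\mathcal S_t)$.
- Its output after $T$ calls lies in $\mathcal S_{T+1}$.

The coefficients may be chosen with unlimited computation.

For these risks, $x_z(W)$ is a multiple of $z+(AW-b)/\gamma$. The class therefore contains SCCG with Euclidean smoothing and any schedule of smoothing parameters. It also contains Algorithm 2 with $\omega=0$. It excludes methods that differentiate the risk at points outside $\mathcal S_t$, and we claim no lower bound for those.

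**Theorem 6.1.** *Let $\kappa=G^2/\lambda^2\ge8$ and $0<\epsilon\le\lambda D/16$. There are an instance of (3) with all minimizers in $K$, and an exact LMO, for which every span method needs at least*

$$\frac{\kappa}{128}\sqrt{\frac{\lambda D}{\epsilon}}$$

*calls to return an $\epsilon$-optimal point.*

### 6.2 Arbitrary atoms

The usual sparsity argument [Jag13, Lan13] carries over to a fixed penalty $\lambda$.

**Proposition 6.2.** *Let $G\ge2\lambda$ and let $T\ge1$ be an integer. There are a symmetric set $\mathcal A$ of unit vectors and a $G$-Lipschitz convex risk $R$ with the following properties. The minimizers of $\lambda\|\cdot\|_{\mathcal A}+R$ have atomic norm at most $D$, and every linear combination of $T$ atoms has error at least $GD/(4\sqrt T)$.*

## 7 Conclusion

With a nuclear-norm penalty, a nonsmooth Lipschitz risk can be minimized with $\tilde O(\kappa\sqrt{\lambda D/\epsilon})$ leading singular pairs. Up to logarithms, no span method does better. We do not know whether the logarithms are necessary, nor what the best dependence on $\kappa$ is for the number of gradient evaluations.

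# Appendix

## A Properties of the subspace correction

We prove two lemmas on matrices and then Theorem 2.1.

The first lemma limits how many well-separated eigenvectors a family of nearby matrices can have. Bounding a product of Gram–Schmidt distances through a determinant is a device from greedy reduced-basis theory [DPW13].

**Lemma A.1 (Volume).** *Let $H^\star,H_1,\dots,H_T$ be symmetric matrices of Frobenius norm at most $\Gamma$. Let $w_t$ be unit vectors with $H_tw_t=\sigma_tw_t$ and $\sigma_t\ge\lambda$. Let $\rho_t$ be the distance from $w_t$ to $\operatorname{span}\{w_1,\dots,w_{t-1}\}$, and assume that $\sigma_t\rho_t\ge\tau_t\ge\tau>0$. If $E$ is the matrix with columns $(H_t-H^\star)w_t/\tau_t$, then*

$$T\le\frac{4\Gamma^2}{\lambda^2}\Big(1+\ln\frac{\Gamma^2}{\tau^2}\Big)+4\|E\|_* .$$

*Proof.* Let $Z$ have columns $\sigma_tw_t/\tau_t$, and let $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_T)$. Then $Z=H^\star Z\Sigma^{-1}+E$.

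Let $\Pi$ be the spectral projector of $H^\star$ for the interval $[-\lambda/2,\lambda/2]$. The rank $r$ of $I-\Pi$ is at most $4\Gamma^2/\lambda^2$. Since $\Pi$ commutes with $H^\star$,

$$\Pi Z=(\Pi H^\star)(\Pi Z)\Sigma^{-1}+\Pi E .$$

We have $\|\Pi H^\star\|_{\rm op}\|\Sigma^{-1}\|_{\rm op}\le1/2$, and therefore $\|\Pi Z\|_*\le2\|E\|_*$.

Put $a=\Gamma/\tau$. Since $\tau\le\sigma_1\le\Gamma$, we have $a\ge1$, and the claim holds if $T\le r$. Assume that $T>r$.

Gram–Schmidt orthogonalization gives $\det(Z^TZ)^{1/2}=\prod_t(\sigma_t\rho_t/\tau_t)\ge1$. So $Z$ has $T$ positive singular values $s_1\ge\dots\ge s_T$, and they satisfy

$$\sum_i\ln s_i\ge0,\qquad\sum_is_i^2\le Ta^2,\qquad\sum_{i>r}s_i\le\|\Pi Z\|_*\le2\|E\|_* .$$

The second inequality holds because each column of $Z$ has norm at most $a$. The third holds because $Z-\Pi Z$ has rank at most $r$ (Lemma C.4).

Use $\ln s_i\le\ln a+\frac12(s_i^2/a^2-1)$ for $i\le r$, and $\ln s_i\le s_i-1$ for $i>r$. Summing gives

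$$0\le r\ln a+\frac{T-r}2+2\|E\|_*-(T-r).$$

Thus $T\le r(1+2\ln a)+4\|E\|_*$. □

The second lemma will bound $\|E\|_*$. It uses the dyadic decomposition familiar from the Rademacher–Menshov inequality.

**Lemma A.2 (Drift).** *Let $M_1,\dots,M_m$ be matrices and let $c_1\ge\dots\ge c_m\ge0$. Assume that $\|M_1\|_F^2\le c_1$ and that $\|M_t-M_{t'}\|_F^2\le c_t-c_{t'}$ for $t\le t'$. Then, for any unit vectors $w_t$,*

$$\big\|[M_1w_1,\dots,M_mw_m]\big\|_*\le(2+\log_2m)\sqrt{mc_1}.$$

*Proof.* Let $p=\lceil\log_2m\rceil$. For $0\le l\le p$, cut $\{1,\dots,m\}$ into consecutive blocks of length $2^l$, the last one possibly shorter. Let $\pi_l(t)$ be the first index of the block containing $t$. Then

$$M_t=M_1+\sum_{l=0}^{p-1}\big(M_{\pi_l(t)}-M_{\pi_{l+1}(t)}\big).$$

For any matrix $\Delta$ and index set $I$, Lemma C.4 gives $\|\Delta[w_t]_{t\in I}\|_*\le\|\Delta\|_F\sqrt{|I|}$. So the term $M_1$ contributes at most $\sqrt{mc_1}$.

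Fix $l$ and a block $I$ of level $l+1$. The $l$-th difference vanishes on the first sub-block of $I$. On the rest of $I$ it equals one fixed matrix, whose squared Frobenius norm is at most $c_{\min I}-c_{\max I}$. By the triangle and Cauchy–Schwarz inequalities, level $l$ contributes at most

$$\sum_I\sqrt{|I|\,(c_{\min I}-c_{\max I})}\le\sqrt{mc_1}.$$

There are $1+p\le2+\log_2m$ contributions in all. □

*Proof (of Theorem 2.1).* Suppose that the stopping test fails at iterations $1,\dots,T$. It suffices to bound $T$.

Let $W^\star$ minimize $F$ on $K$, and let $\widehat W_t$ minimize $F$ on $K_t$. Set $h_t=F(\widehat W_t)-F(W^\star)$. The sets $K_t$ increase, so $h_t$ is nonincreasing. Also $h_1\le f(0)-f(W^\star)\le GD$.

Let $\beta_t\in\{\eta,2\eta,4\eta,\dots\}$ be defined by $\beta_t\le\max\{h_t,\eta\}<2\beta_t$. A *phase* is a maximal interval of indices on which $\beta_t$ is constant. There are at most $1+\log_2(GD/\eta)$ phases.

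To a matrix $Y$ we associate its symmetric dilation

$$\mathcal H(Y)=\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix}.$$

It has the same operator norm as $Y$, and $\|\mathcal H(Y)\|_F^2=2\|Y\|_F^2$. Let $H_t$, $\widehat H_t$ and $H^\star$ be the dilations of $-\nabla f$ at $W_t$, $\widehat W_t$ and $W^\star$. The unit vector $w_t=(u_t,v_t)/\sqrt2$ satisfies $H_tw_t=\sigma_tw_t$. Define $\rho_t$ as in Lemma A.1.

*Step 1: each answer is far from the previous ones.* Let $P_t,Q_t$ be the projectors onto $U_t,V_t$, and let $\sigma_t'=\|P_tY_tQ_t\|_{\rm op}$. We have $\operatorname{gap}_K(W_t)\ge\max\{h_t,\eta\}\ge\beta_t$, while $\operatorname{gap}_{K_t}(W_t)\le\zeta\le\beta_t/2$. Subtracting and using (1),

$$\beta_t/2\le D\big[(\sigma_t-\lambda)_+-(\sigma'_t-\lambda)_+\big].$$

Hence $\sigma_t>\lambda$ and $\sigma_t-\sigma_t'\ge\beta_t/(2D)$.

We now use the classical quadratic accuracy of Rayleigh quotients. Let $S=\operatorname{diag}(P_t,Q_t)$ and $e=w_t-Sw_t$. The range of $S$ contains $w_1,\dots,w_{t-1}$, so $\|e\|_2\le\rho_t$. Since $\|SH_tS\|_{\rm op}=\sigma_t'$ and $\langle w_t,e\rangle=\|e\|_2^2$,

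$$\sigma_t'\ge(w_t-e)^TH_t(w_t-e)=\sigma_t-2\sigma_t\|e\|_2^2+e^TH_te\ge\sigma_t-3\sigma_t\rho_t^2 .$$

Consequently,

$$(\sigma_t\rho_t)^2\ge\frac{\sigma_t(\sigma_t-\sigma_t')}3\ge\frac{\lambda\beta_t}{6D}=:\tau_t^2 .$$

Lemma A.1, with $\Gamma^2=2G^2$ and $\tau^2=\lambda\eta/(6D)$, yields

$$T\le\frac{8G^2}{\lambda^2}\Big(1+\ln\frac{12G^2D}{\lambda\eta}\Big)+4\|E\|_* .\tag{6}$$

*Step 2: the gradients move slowly.* Suppose that $\widehat W$ minimizes $F$ on a convex set containing $W$. First-order optimality gives

$$\langle\nabla f(\widehat W),W-\widehat W\rangle+\lambda\|W\|_*-\lambda\|\widehat W\|_*\ge0 .$$

Together with Lemma C.2, this gives $\|\nabla f(W)-\nabla f(\widehat W)\|_F^2\le2L(F(W)-F(\widehat W))$. Apply it on $K_t$, on $K_{t'}$ with $t'\ge t$, and on $K$:

$$\|H_t-\widehat H_t\|_F^2\le4L\zeta,\qquad\|\widehat H_t-\widehat H_{t'}\|_F^2\le4L(h_t-h_{t'}),\qquad\|\widehat H_t-H^\star\|_F^2\le4Lh_t .$$

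Split $E=E'+E''$, where $E'$ has columns $(H_t-\widehat H_t)w_t/\tau_t$ and $E''$ has columns $(\widehat H_t-H^\star)w_t/\tau_t$.

Each column of $E'$ has squared norm at most $24\mu\zeta/\eta\le1/256$. So $\|E'\|_*\le T/16$.

For $E''$, consider a phase of length $m$ on which $\beta_t=\beta$. Apply Lemma A.2 with $M_t=\widehat H_t-H^\star$ and $c_t=4Lh_t\le8L\beta$. Since $\tau_t^2=\lambda\beta/(6D)$ on this phase, its columns form a matrix of nuclear norm at most $(2+\log_2m)\sqrt{48\mu m}$.

Writing $m_i$ for the lengths of the phases, we obtain

$$4\|E\|_*\le\frac T4+28\sum_i(2+\log_2m_i)\sqrt{\mu m_i}.\tag{7}$$

*Step 3: conclusion.* Write $m=\mu y$. Since $\log_2y\le6y^{1/4}$, Young's inequality gives an absolute constant $C_0$ such that

$$28(2+\log_2m)\sqrt{\mu m}\le28\mu\big[(2+\log_2\mu)y^{1/2}+6y^{3/4}\big]\le\frac m4+C_0\,\mu\log^2(2\mu).$$

Insert this in (7), and use (6) and $\sum_im_i=T$:

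$$\frac T2\le\frac{8G^2}{\lambda^2}\Big(1+\ln\frac{12G^2D}{\lambda\eta}\Big)+C_0\,\mu\log^2(2\mu)\Big(1+\log_2\frac{GD}\eta\Big).$$

Finally, $\eta\le\lambda D$ implies $G^2D/(\lambda\eta)\le(GD/\eta)^2$. This gives the stated bound. □

## B Proofs of the lower bounds

The first construction is a direct sum of chains, of the kind used in first-order lower bounds [Nes04].

*Proof (of Theorem 6.1).* Let $m=\lfloor\kappa/8\rfloor\ge1$, and define $p\ge1$ by $p+1=\lfloor\sqrt{\lambda D/(4\epsilon)}\rfloor$.

*One block.* Index coordinates from $0$, and define $C:\mathbb R^{p+2}\to\mathbb R^{p+1}$ by

$$(Cw)_0=w_0+w_1/\sqrt p,\qquad(Cw)_l=w_{l+1}-w_l\quad(1\le l\le p).$$

Its absolute row and column sums are at most 2, so $\|C\|_{\rm op}\le2$. Let

$$\psi(w)=\|w\|_2+\sqrt2\,\|Cw-e_0\|_2 .$$

Put $n=p(p+1)$ and $w^\circ=(n,\sqrt p,\dots,\sqrt p)/(n+1)$. Then $Cw^\circ=e_0$ and $\|w^\circ\|_2^2=1-1/(n+1)$. Since $n+1\le(p+1)^2$,

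$$\min\psi\le1-\frac1{2(p+1)^2}.\tag{8}$$

The vector $\nu=(1,p^{-1/2},\dots,p^{-1/2})\in\mathbb R^{p+1}$ has norm $\sqrt2$, and $\langle\nu,Cw-e_0\rangle=w_0-1+w_{p+1}/\sqrt p$. Hence

$$w_{p+1}=0\quad\Longrightarrow\quad\psi(w)\ge|w_0|+|w_0-1|\ge1 .\tag{9}$$

*The instance.* Take matrices with $m$ columns and $m$ groups of $p+2$ rows. Let $w^{(i)}$ be the part of column $i$ of $W$ that lies in group $i$. Call $W$ block diagonal if all its other entries vanish. Define $R(W)=\|AW-b\|_2$ by

$$AW-b=\lambda\sqrt{2m}\,\Big(Cw^{(i)}-\frac Dme_0\Big)_{i=1,\dots,m}.$$

The norm of $A$ is at most $2\lambda\sqrt{2m}\le G$.

Pairing $W$ with a block-diagonal matrix with unit columns shows that $\|W\|_*\ge\sum_i\|w^{(i)}\|_2$. Applying Cauchy–Schwarz to the risk then gives

$$g(W)\ge\frac{\lambda D}m\sum_{i=1}^m\psi\Big(\frac mDw^{(i)}\Big).\tag{10}$$

Equality holds for block-diagonal matrices with identical blocks. So $\min g=\lambda D\min\psi\le\lambda D$. As $R\ge0$, all minimizers lie in $K$.

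*The oracle.* A block-diagonal matrix has orthogonal columns. On such a query, the oracle picks a longest column, say column $i$. It returns that column normalized, together with the $i$-th coordinate vector, and we charge the call to block $i$. On the zero matrix, it returns coordinate vector $0$ of group 1 with the first coordinate vector, and we charge block 1.

Let $t_i$ count the calls charged so far to block $i$. We claim that all queries are block diagonal, and that the left vectors returned for block $i$ are supported on coordinates $0,\dots,t_i$ of group $i$.

Assume that this holds before call $t$. For $W\in\mathcal S_t$, both $w^{(i)}$ and $Cw^{(i)}$ are supported on coordinates at most $t_i$. The same is then true of block $i$ of any $x\in\mathbb Rb+A(\mathcal S_t)$. So $A^*x$ is block diagonal, and its block $i$ is supported on coordinates at most $t_i+1$. Adding earlier atoms $u_sv_s^T$ preserves both properties. The claim follows by induction.

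*Counting.* If $T<m(p+1)/2$, then more than $m/2$ blocks have $t_i\le p$. For these blocks the output satisfies $w^{(i)}_{p+1}=0$. By (8), (9) and (10), its error exceeds $\lambda D/(4(p+1)^2)\ge\epsilon$.

Therefore at least $m(p+1)/2$ calls are needed. We conclude with $m\ge\kappa/16$ and $p+1\ge\frac14\sqrt{\lambda D/\epsilon}$. □

*Proof (of Proposition 6.2).* Let $a_i=(e_0+e_i)/\sqrt2$ for $1\le i\le2T$, and work in their span with $\mathcal A=\{\pm a_i\}$. The $a_i$ are linearly independent, so $\|\sum_i\theta_ia_i\|_{\mathcal A}=\sum_i|\theta_i|$.

Let $W^\circ=\frac D{2T}\sum_ia_i$ and $R(W)=G\|W-W^\circ\|_2$. The objective at $W^\circ$ equals $\lambda D$, so all minimizers have atomic norm at most $D$.

Suppose that $W=\sum_i\theta_ia_i$ has at most $T$ nonzero coefficients, and put $s=\sum_i\theta_i$. Then

$$\|W-W^\circ\|_2^2\ge\frac12\Big[(s-D)^2+\frac{D^2}{4T}\Big]\ge\frac14\Big(|s-D|+\frac D{2\sqrt T}\Big)^2 .$$

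Since $G\ge2\lambda$, the objective at $W$ is at least

$$\lambda|s|+\lambda|s-D|+\frac{GD}{4\sqrt T}\ge\lambda D+\frac{GD}{4\sqrt T}.\qquad\square$$

## C Cited theorems

**Theorem C.1** ([Nes05, Theorem 1]; [Bec17, Theorem 5.26]). *Let $\chi$ be closed, proper and $\gamma$-strongly convex. Then $s\mapsto\max_x\langle s,x\rangle-\chi(x)$ is convex and differentiable. Its gradient is the unique maximizer, and is $(1/\gamma)$-Lipschitz.*

**Lemma C.2** ([Nes04, Theorem 2.1.5]). *If $f$ is convex with $L$-Lipschitz gradient on a Euclidean space, then for all $W,W'$,*

$$f(W)\ge f(W')+\langle\nabla f(W'),W-W'\rangle+\frac1{2L}\|\nabla f(W)-\nabla f(W')\|^2 .$$

**Theorem C.3** ([Bec17, Theorem 10.42]). *Let $F=f+\chi$ have minimizer $S^\star$, where $f$ is $\omega$-strongly convex with $L$-Lipschitz gradient and $\chi$ is closed, proper and convex. The accelerated proximal gradient method V-FISTA uses one gradient of $f$ and one proximal step of $\chi$ per iteration, and its iterates satisfy*

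$$F(S_i)-F(S^\star)\le\Big(1-\sqrt{\omega/L}\Big)^i\Big(F(S_0)-F(S^\star)+\frac\omega2\|S_0-S^\star\|^2\Big).$$

**Lemma C.4** ([Bha97, Chapters III and IV]). *For matrices of compatible sizes,*

$$\|XY\|_*\le\|X\|_F\|Y\|_F,\qquad\|XYZ\|_*\le\|X\|_{\rm op}\|Y\|_*\|Z\|_{\rm op}.$$

*If $X-Y$ has rank at most $r$, then the singular values, in decreasing order, satisfy $s_{i+r}(X)\le s_i(Y)$.*
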